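# The shape of the Kullback convergence curve for independence and random walk Metropolis-Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-based MCMC diagnostics plot the Kullback divergence $K_t$ between the law of the chain at iteration $t$ and the target, and look for the time at which the plot levels off. We ask which curves $t\mapsto K_t$ the two classical non-adaptive Metropolis-Hastings strategies can produce, over all targets and initial densities with $K_0<\infty$. For the independence sampler the curve is always convex, and no other positive continuous proposal density has this property. The curve also lies within $1+\log(1+K_0)$ of a completely monotone sequence, and the possible limits of $K_t/K_0$ as $K_0\to\infty$ are exactly the completely monotone sequences starting from 1. For the Gaussian random walk in dimension $d$ there is a threshold at $\sqrt d$ iterations. Over $o(\sqrt d)$ iterations, every nonnegative nonincreasing sequence is reproduced up to $o(K_0)$ by a suitable target and initial density. Every finite, positive, strictly decreasing sequence is reproduced exactly once $d$ is large enough. On the other hand, $K_t-K_{t+1}\le 280\,d^{1/4}(t+1)^{-1/2}K_0$ for every target, and the order in $t$ is optimal for each fixed $d$. All results concern the exact divergence, not its estimates.

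**keywords.** Complete monotonicity, convergence diagnostic, entropy, independence sampler, Kullback divergence, random walk Metropolis-Hastings algorithm.

## 1 Introduction

The Metropolis-Hastings (MH) algorithm (Metropolis et al., 1953; Hastings, 1970) turns a proposal density $q(\cdot|x)$ on $\mathbb R^d$ into a Markov chain that is reversible for a target density $f$. From the position $x$ it draws $y\sim q(\cdot|x)$ and moves there with probability
$$\alpha(x,y)=\min\left\{1,\frac{f(y)q(x|y)}{f(x)q(y|x)}\right\}.$$
In the *independence sampler* (MHIS) the proposal does not depend on $x$. In the *Gaussian random walk* (RWMH) it is $\mathcal N(x,\Sigma)$ for a fixed nonsingular $\Sigma$.

Let $p^t$ be the density of the chain at iteration $t$. Chauveau and Vandekerkhove (2020) assess and compare samplers through the *Kullback curve*
$$K_t=\mathcal K(p^t,f)=\int p^t\log\frac{p^t}{f}. \tag{1}$$
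They estimate it from parallel chains and read off a convergence time where it stabilizes. If $f$ is known only up to normalization and no reference sample is used, (1) is accessible only up to an additive constant. The diagnostic then rests on the decrements $\Delta_t=K_t-K_{t+1}$. These are nonnegative, but to interpret the plot one would like to know more.

**(Q1)** Which sequences are Kullback curves of a given strategy?

**(Q2)** Once the curve has levelled off, can it fall again, and how abruptly?

The two strategies give opposite answers. The curve of an MHIS is convex, so its decrements never grow. The curve of a Gaussian RWMH is essentially arbitrary for $o(\sqrt d)$ iterations. After many more than $\sqrt d$ iterations it can still fall, but no longer by a fixed fraction of $K_0$ in a single step.

Section 2 reviews earlier work and introduces the targets used in all our examples. Section 3 treats the independence sampler. Section 4 shows that short runs of the random walk can follow any curve. Section 5 proves the bound for long runs and locates the threshold. Two technical lemmas are proved in the Appendices.

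## 2 Problem review and objectives

**Rates.** Under a uniform minorization of the proposal, $K_t$ decays geometrically (Chauveau and Vandekerkhove, 2013). For the MHIS, Liu (1996) found the spectrum on finite spaces, Smith and Tierney (1996) the $t$-step kernel, and Wang (2022) the exact total variation rate. Daeijavad and Asoodeh (2026) and Brown (2026) contain recent divergence bounds and high-dimensional results for this sampler.

**Shapes.** Convex decay of the entropy is known for some continuous-time chains through Bochner-type inequalities (Caputo et al., 2009), and it fails in general (Polettini and Esposito, 2013). Teyssier (2025) builds chains with any prescribed total variation cutoff profile. Bradley (2024) builds reversible chains with prescribed log-convex mixing rates, up to constant factors. Caputo et al. (2024) exhibit kernels whose $(m+1)$-th power contracts entropy arbitrarily better than the $m$-th. In these three constructions the kernel is designed for the purpose. Here the algorithm is a standard one, as in the theorem of Greenbaum et al. (1996) that GMRES can follow any nonincreasing convergence curve.

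To our knowledge, the following results are new.

1. The Kullback curve of the MHIS is convex, with no condition on the target or the proposal, and its limiting shapes can be described exactly (Theorem 1). Convexity characterizes the MHIS among positive continuous proposals (Theorem 2).
2. The Gaussian RWMH realizes any finite, positive, strictly decreasing curve in an explicit range of dimensions (Theorem 3).
3. The decrements of an MH algorithm obey a bound that depends on the proposal alone, with no laziness or regularity assumption (Theorem 4). For the Gaussian RWMH it identifies the threshold $\sqrt d$ (Theorem 5).

### 2.1 Notation

Throughout, $K_0<\infty$. Let $P$ be the MH kernel on $\{f>0\}$, let $\pi(dx)=f(x)dx$, and put $h_t=p^t/f$. By reversibility, $h_t=P^th_0$. With $\Phi(y)=y\log y-y+1\ge0$ and $\mathrm{Ent}(h)=\int\Phi(h)\,d\pi$, we have $K_t=\mathrm{Ent}(h_t)$.

We use two standard facts. If a Markov kernel $R$ preserves $\pi$ and $\Psi\ge0$ is convex, Jensen's inequality gives
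$$\int\Psi(Rh)\,d\pi\le\int\Psi(h)\,d\pi. \tag{2}$$
For finitely many densities $g_j$ with respect to $\pi$ and probability weights $w_j$,
$$\sum_jw_j\mathrm{Ent}(g_j)+\sum_jw_j\log w_j\le\mathrm{Ent}\Big(\sum_jw_jg_j\Big)\le\sum_jw_j\mathrm{Ent}(g_j). \tag{3}$$
The left inequality follows from $\log\sum_iw_ig_i\ge\log(w_jg_j)$.

A sequence is *completely monotone* if it equals $\int_{[0,1]}\lambda^t\mu(d\lambda)$ for a finite measure $\mu$, with $0^0=1$.

### 2.2 Low temperature targets

Let $\Omega$ be a bounded Borel set, and suppose that $q$ is positive and bounded on $\Omega\times\Omega$. Let $u$ be a bounded density carried by $\Omega$. Let $b:\Omega\to[0,\infty)$ be bounded and measurable, and vanish on a set $\Omega_0$ of positive Lebesgue measure. For $\beta>1$ set
$$f\propto e^{-\beta b}\,\mathbb I_\Omega,\qquad p^0=(1-\beta^{-1})f+\beta^{-1}u. \tag{4}$$
Write $(Y_t^\beta)$ for the MH chain with this target, started from $u$.

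As $\beta\to\infty$ the acceptance probabilities converge pointwise. The limit defines a *descent chain* $(Y_t)$, which accepts the proposals that lower $b$ and rejects those that raise $b$ or leave $\Omega$. Ties are accepted with a probability that does not depend on $\beta$.

**Lemma 1.** *The Kullback curve of (4) satisfies*
$$|K_t-\mathbb E\,b(Y^\beta_t)|\le C\,(1+\log\beta)/\beta,$$
*where $C$ depends on $t,\Omega,\Omega_0,q,u$ but not on $b$. Moreover $K_t\to\mathbb E\,b(Y_t)$ as $\beta\to\infty$.*

The proof is in Appendix A.

## 3 The independence sampler

### 3.1 Convexity and limiting shapes

**Theorem 1.** *Consider the MHIS in any dimension.*

*(i) For every $f$, $q$ and $p^0$, we have $2K_t\le K_{t-1}+K_{t+1}$ for all $t\ge1$. The same holds for $\int\Psi(h_t)\,d\pi$, for every convex $\Psi\ge0$.*

*(ii) For every $f$, $q$ and $p^0$, there is a completely monotone sequence $(F_t)$ with $F_0=K_0$ and*
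$$F_t-1-\log(1+K_0)\le K_t\le F_t,\qquad t\ge0.$$

*(iii) Every completely monotone sequence is a pointwise limit of Kullback curves of independence samplers.*

*Consequently, the pointwise limits of $(K_t/K_0)_{t\ge0}$ along sequences of problems with $K_0\to\infty$ are exactly the completely monotone sequences with first term 1.*

The proof writes the kernel as a mixture of nested conditional expectations. This structure underlies the formulas of Liu (1996) and Smith and Tierney (1996), and is that of the isotropic semigroups of Bendikov et al. (2014).

*Proof.* Let $w=q/f$ on $\{f>0\}$ and $D_z=\{w>z\}$. Let $E_z$ be the Markov operator that replaces a function on $D_z$ by its $\pi$-average over $D_z$, and leaves it unchanged elsewhere. Take $E_z=I$ if $\pi(D_z)=0$ or $z=\infty$. Each $E_z$ preserves $\pi$, and $E_zE_{z'}=E_{\min(z,z')}$ because the sets are nested.

Since $q(y)\alpha(x,y)=f(y)\min\{w(x),w(y)\}$, we have
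$$(Pg-g)(x)=\int\big(g(y)-g(x)\big)\min\{w(x),w(y)\}\,\pi(dy)=\int_0^\infty\pi(D_z)\,(E_zg-g)(x)\,dz.$$
Also $\int_0^\infty\pi(D_z)\,dz=\int w\,d\pi\le1$. Hence $P$ is the average of $E_z$ under the law with density $\pi(D_z)$ on $(0,\infty)$ and remaining mass at $\infty$. Write this law as the image of the uniform law on $[0,1]$ under a nonincreasing map $z(\cdot)$ with $z(0)=\infty$, and put $\Pi_s=E_{z(s)}$. Then
$$P=\int_0^1\Pi_s\,ds,\qquad \Pi_s\Pi_{s'}=\Pi_{\max(s,s')},\qquad\Pi_0=I.$$

For the distribution function $\psi$ of a law on $[0,1]$, let $R_\psi=\int\Pi_s\,d\psi(s)$. This is a Markov operator preserving $\pi$, and it is affine in $\psi$. Distribution functions multiply when one takes the maximum of independent variables, so
$$R_\psi R_{\psi'}=R_{\psi\psi'},\qquad P^t=R_{s^t}. \tag{5}$$

(i) The function $\psi(s)=2s/(1+s^2)$ increases from 0 to 1 on $[0,1]$, and $\psi(s)(s^{t-1}+s^{t+1})/2=s^t$. By (5),
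$$h_t=R_\psi\Big(\frac{h_{t-1}+h_{t+1}}2\Big).$$
The claim follows from (2) and the convexity of $\Psi$.

(ii) Put $e(s)=\mathrm{Ent}(\Pi_sh_0)$. It is nonincreasing by (2), and $e(0)=K_0$. Let $V$ have distribution function $s^t$, and set $F_t=\mathbb E\,e(V)$. If $\lambda(y)$ is the right endpoint of the interval $\{s:e(s)>y\}$, then $F_t=\int_0^{K_0}\lambda(y)^t\,dy$, which is completely monotone. Since $h_t=\mathbb E\,\Pi_Vh_0$, convexity gives $K_t\le F_t$.

For the lower bound let $J=\lfloor e(V)\rfloor$, which takes at most $1+K_0$ values. For each value $j$ of positive probability put $g_j=\mathbb E[\Pi_Vh_0\mid J=j]$. If $\lfloor e(s)\rfloor=j$, then $\Pi_sg_j$ is a mixture in which $\Pi_sh_0$ has weight $a=\mathbb P(V\le s\mid J=j)$. By (2) and (3),
$$\mathrm{Ent}(g_j)\ge\mathrm{Ent}(\Pi_sg_j)\ge aj+a\log a+(1-a)\log(1-a).$$
We can choose such an $s$ with $a$ arbitrarily close to 1, so $\mathrm{Ent}(g_j)\ge j$. Applying (3) to $h_t=\sum_j\mathbb P(J=j)g_j$ gives
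$$K_t\ge\mathbb EJ-\log(1+K_0)\ge F_t-1-\log(1+K_0).$$

(iii) By weak approximation we may assume that the representing measure $\mu$ is carried by $[\rho,1-\rho]$ for some $\rho>0$. In (4), take $q$ uniform on $\Omega=[0,1]^d$, $b(x)=\mu([x_1,1])$, and $u$ uniform on $\{x\in\Omega:x_1\le\rho\}$. Then $b(Y_0)=\mu([0,1])$. For $t\ge1$, $b(Y_t)=\mu([V,1])$, where $V$ is the largest first coordinate among the $t$ proposals. So $\mathbb E\,b(Y_t)=\int\lambda^t\mu(d\lambda)$, and Lemma 1 applies.

For the last assertion, divide (ii) by $K_0$ and use the weak compactness of the probability measures on $[0,1]$. Conversely, apply (iii) to large multiples of the given sequence. □

By (i), the fall over the next $k$ iterations never exceeds the fall over the last $k$:
$$K_t-K_{t+k}\le K_{t-k}-K_t,\qquad k\le t.$$
A stabilization test based on the exact decrements therefore stays satisfied once it is met. This does not imply that $K_t$ is small.

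Convexity also gives $\Delta_t\le K_0/(t+1)$. The order is optimal: (iii) with $\mu=\delta_{t/(t+1)}$ shows that the supremum of $\Delta_t/K_0$ over independence samplers is at least $1/(e(t+1))$.

### 3.2 Convexity characterizes independence

**Theorem 2.** *Let $q(y|x)$ be a fixed proposal density, positive and continuous on $\mathbb R^d\times\mathbb R^d$. If $q(\cdot|x)$ depends on $x$, there are a target and an initial density for which $\Delta_1>\Delta_0$.*

*Proof.* Choose $x_0,y_0$ with $q(\cdot|x_0)\ne q(\cdot|y_0)$. Both are continuous probability densities, so there is $z_0\notin\{x_0,y_0\}$ with $q(z_0|y_0)>q(z_0|x_0)$. Fix a closed ball $B$ around $y_0$, containing neither $x_0$ nor $z_0$, on which $q(z_0|y)>q(z_0|x_0)$.

Let $B_x$ and $B_z$ be the balls of small radius $\rho$ around $x_0$ and $z_0$. In (4), take $\Omega=B_x\cup B\cup B_z$ and $u$ uniform on $B_x$. Let $b$ equal $1+\delta$, $1$ and $0$ on these three balls respectively, with $\delta>0$. The descent chain does not depend on $\delta$. Let $T$ be its hitting time of $B_z$.

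As $\rho\to0$, uniform continuity gives $\mathbb P(T=1)=|B_z|\,(q(z_0|x_0)+o(1))$ and
$$\mathbb P(T=2)=|B_z|\left(\int_Bq(y|x_0)q(z_0|y)\,dy+\Big(1-\int_Bq(y|x_0)\,dy\Big)q(z_0|x_0)+o(1)\right).$$
By the choice of $B$, we have $\mathbb P(T=2)>\mathbb P(T=1)$ for small $\rho$. Since $|\mathbb E\,b(Y_t)-\mathbb P(T>t)|\le\delta$, Lemma 1 gives $\Delta_1>\Delta_0$ for small $\delta$ and large $\beta$. □

## 4 Short runs of the random walk in high dimension

In high dimension, the distance travelled by a Gaussian random walk reveals how many steps it has made. A radial target can use this clock to release a prescribed amount of entropy at each iteration.

**Theorem 3.** *Consider the Gaussian RWMH in dimension $d$, with any nonsingular $\Sigma$. Let $n\ge1$ and $\kappa_0\ge\dots\ge\kappa_n\ge0$, with $\kappa_0>0$.*

*(i) There are $f$ and $p^0$ such that $|K_t-\kappa_t|\le9n^2\kappa_0/d$ for $0\le t\le n$.*

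*(ii) Suppose that $\delta=\min\{\kappa_0-\kappa_1,\dots,\kappa_{n-1}-\kappa_n,\kappa_n\}>0$ and*
$$d>32\,n^2\log(8n\kappa_0/\delta).$$
*Then there are $f$ and $p^0$ such that $K_t=\kappa_t$ for $0\le t\le n$.*

*In both cases $f$ takes finitely many values and has bounded support, and $p^0/f$ is bounded.*

*Proof.* After a linear change of variables, $\Sigma=I_d/d$. Let $(S_t)$ be the free random walk with these increments, started at 0, and put
$$\varepsilon=\mathbb P\Big(\max_{t\le n}\big||S_t|^2-t\big|\ge\tfrac12\Big).$$
The process $|S_t|^2-t$ is a martingale, and $|S_t|^2$ has the law of $t\chi_d^2/d$. We use Kolmogorov's maximal inequality, and the bound $\mathbb P(|\chi^2_d/d-1|\ge x)\le2e^{-dx^2/8}$ for $0<x<1$ (Wainwright, 2019, Example 2.11). They give, respectively,
$$\varepsilon\le 8n^2/d,\qquad\varepsilon\le2n\,e^{-d/(32n^2)}. \tag{6}$$

Define the shells $C_k=\{k-\frac12\le|x|^2<k+\frac12\}$ and let $\Omega=C_0\cup\dots\cup C_{n+1}$. Given $b_0\ge\dots\ge b_n\ge0$, let $b=b_k$ on $C_k$ for $k\le n$, and $b=0$ on $\Omega_0=C_{n+1}$.

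Fix $\varepsilon'>\varepsilon$, and take $u$ uniform on a small ball around 0. If the ball is small enough, the free walk started from $u$ lies in $C_t$ at every time $t\le n$ with probability at least $1-\varepsilon'$. Along such a path the target (4) never decreases, so every proposal is accepted, whatever $\beta$ and $(b_k)$. By Lemma 1,
$$|K_t-b_t|\le\varepsilon'b_0+C(1+\log\beta)/\beta,\qquad t\le n, \tag{7}$$
with $C$ independent of $(b_k)$. Part (i) follows from (6) and (7), with $b_k=\kappa_k$.

For (ii), let $\mathbf b=(b_0,\dots,b_n)$ range over the closed cube $\mathcal B$ with centre $\boldsymbol\kappa=(\kappa_0,\dots,\kappa_n)$ and half-side $\delta/2$. Every such vector is nonnegative and nonincreasing, with $b_0\le2\kappa_0$. By (6) and the hypothesis on $d$, we have $2\kappa_0\varepsilon<\delta/2$. So we can fix $\varepsilon'$, $u$ and $\beta$ such that the right side of (7) is at most $\delta/2$ throughout $\mathcal B$.

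The map $\mathbf b\mapsto\mathbf K(\mathbf b)=(K_0,\dots,K_n)$ is continuous by dominated convergence. Indeed, the target and the acceptance probabilities are continuous in $\mathbf b$, the densities $p^t$ are uniformly bounded, and the target is uniformly bounded below on $\Omega$. Thus $\mathbf b\mapsto\boldsymbol\kappa+\mathbf b-\mathbf K(\mathbf b)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\mathbf K(\mathbf b)=\boldsymbol\kappa$. □

Chauveau and Vandekerkhove (2020) also compare two random walk scalings on a common target. Over a fixed horizon, the outcome of such a comparison can be anything.

**Proposition 1.** *Let $\sigma_1,\sigma_2>0$ satisfy $s\sigma_1^2\ne t\sigma_2^2$ for all integers $1\le s,t\le n$. Take two positive, strictly decreasing sequences indexed by $0,\dots,n$, with the same first term. For all large $d$, there is a single pair $(f,p^0)$ for which these are the Kullback curves up to time $n$ of the RWMH algorithms with $\Sigma=\sigma_1^2I_d$ and $\Sigma=\sigma_2^2I_d$. In particular, the differences between the two curves at times $1,\dots,n$ can be any prescribed real numbers.*

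*Proof.* Rescale so that the covariances are $\sigma_j^2I_d/d$. For small $\gamma>0$, the $2n+1$ sets $\{||x|^2-a|<\gamma\}$, with $a\in\{0\}\cup\{t\sigma_j^2:1\le t\le n,\ j=1,2\}$, are disjoint. Let $\Omega$ be a strictly larger ball containing them. Let $b$ be constant on each of these sets and zero elsewhere.

With probability tending to 1 as $d\to\infty$, the $j$-th free walk lies in the set with $a=t\sigma_j^2$ at every time $t\le n$. Acceptance only requires $b$ to be nonincreasing along that walk's own sets. So (7) holds for both samplers with $\varepsilon'$ as small as we wish, and the fixed point argument applies to the $2n+1$ values of $b$. The last claim holds because any real vector is a difference of two positive strictly decreasing ones. □

## 5 Long runs: a bound that holds for every target

The clock of Section 4 loses its precision after about $\sqrt d$ steps. We now show that no target can use rejections to prolong it.

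### 5.1 General proposals

Let $G(x,dy)=q(y|x)\,dy$ be the proposal kernel, and let $\|\cdot\|_{TV}$ denote the largest difference of probabilities. We make one assumption, which does not involve $f$.

**(A)** There is an integer $m\ge1$ such that $\|G^m(x,\cdot)-G^{m+1}(x,\cdot)\|_{TV}\le1/2$ for all $x$.

**Theorem 4.** *Under (A), for every target, every $x$ with $f(x)>0$, every $p^0$ and every $t\ge0$,*
$$\|P^t(x,\cdot)-P^{t+1}(x,\cdot)\|_{TV}\le4\sqrt{\frac{m+1}{t+1}},\qquad\Delta_t\le160\sqrt{\frac{m+1}{t+1}}\;K_0 .$$

The proof has three steps. The binomial smoothing in the second is a quantitative form of the classical argument for the zero-two law (Ornstein and Sucheston, 1970; Foguel, 1976).

*Proof.* **Step 1: $P^m(x,\cdot)\wedge P^{m+1}(x,\cdot)$ has mass at least $1/14$.**

Write $P=A+D$, where $A(x,dy)=q(y|x)\alpha(x,y)dy$ and $D$ is multiplication by the rejection probability $r$. Run the chain $(X_s)$ from $x$. Let $\tau$ be the first $s$ at which the proposal made from $X_s$ is rejected, and put $\varepsilon=\mathbb P(\tau\le m)$.

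For $j\in\{m,m+1\}$, the measure $A^j(x,\cdot)$ lies below both $G^j(x,\cdot)$ and $P^j(x,\cdot)$, and has mass at least $1-\varepsilon$. By (A), the mass we seek is at least $1/2-2\varepsilon$.

For a second bound, split $P^{m+1}$ at the first rejection:
$$P^{m+1}=A^{m+1}+\sum_{s=0}^mA^sDP^{m-s}.$$
Put $a_s=\mathbb I_{\{\tau\ge s\}}r(X_s)$ and $H=\sum_{s=0}^ma_s$. For $g\ge0$ we have $A^sDP^{m-s}g(x)=\mathbb E[a_sg(X_m)]$, so $P^{m+1}g(x)\ge\mathbb E[Hg(X_m)]$. Since $P^mg(x)=\mathbb E\,g(X_m)$, the mass we seek is at least $\mathbb E\min(H,1)$.

Let $\mathcal F_s$ be the history before the proposal from $X_s$ is made. Then $a_s=\mathbb P(\tau=s\mid\mathcal F_s)$. Hence $\mathbb EH=\varepsilon$ and $\mathbb E[\sum_{i\ge s}a_i\mid\mathcal F_s]\le1$. As $H^2\le2\sum_sa_s\sum_{i\ge s}a_i$, we get $\mathbb EH^2\le2\varepsilon$. If $\varepsilon>0$, the Cauchy-Schwarz inequality gives
$$\mathbb E\min(H,1)\ge\mathbb E\frac H{1+H}\ge\frac{(\mathbb EH)^2}{\mathbb E[H(1+H)]}\ge\frac\varepsilon3 .$$
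Finally, $\max(\varepsilon/3,\,1/2-2\varepsilon)\ge1/14$ for every $\varepsilon$.

**Step 2: smoothing.** Rescale $P^m\wedge P^{m+1}$ to a kernel $Q$ of constant mass $c=1/14$, and let $L=(I+P)/2$. Both $Q$ and $QP$ lie below $P^{m+1}$. So $P^{m+1}=QL+B$, where $B\ge0$ has mass $1-c$. Because $L$ commutes with $P$,
$$P^{(m+1)(n+1)}=QP^{(m+1)n}L+BP^{(m+1)n}.$$
By induction, $P^{(m+1)n}=\sum_{k=0}^nW_kL^k$, with kernels $W_k\ge0$ of constant mass $\omega_k=\binom nkc^k(1-c)^{n-k}$.

Write $t=(m+1)n+j$ with $0\le j\le m$, and let $\nu_k(i)=2^{-k}\binom ki$. Then
$$P^t=\sum_{k,i}\nu_k(i)\,W_kP^{i+j},\qquad P^{t+1}=\sum_{k,i}\nu_k(i-1)\,W_kP^{i+j}. \tag{8}$$

The functional $\mathcal T(\mu,\mu')=\int(d\mu-d\mu')^2/(d\mu+d\mu')$ is jointly convex and homogeneous, hence subadditive. We have $\nu_k(i)+\nu_k(i-1)=2\nu_{k+1}(i)$ and
$$\nu_k(i)-\nu_k(i-1)=2\nu_{k+1}(i)\,\frac{k+1-2i}{k+1}.$$
So $\mathcal T$ equals $2/(k+1)$ for the pair formed by $\nu_k$ and its shift. By (8),
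$$\mathcal T\big(P^t(x,\cdot),P^{t+1}(x,\cdot)\big)\le\sum_k\frac{2\omega_k}{k+1}\le\frac2{c(n+1)}\le2\eta^2,\qquad\eta^2:=14\,\frac{m+1}{t+1}. \tag{9}$$
By Cauchy-Schwarz, the total variation distance is at most $\eta$.

**Step 3: entropy.** Lemma 2 in Appendix B shows that (9) implies $\Delta_t\le42\,\eta K_0$. Since $\sqrt{14}<4$ and $42\sqrt{14}<160$, the theorem follows. □

### 5.2 The threshold for the Gaussian random walk

Let $\Gamma(d,t)$ be the supremum of $\Delta_t/K_0$ for the Gaussian RWMH in dimension $d$, over all targets and initial densities with $0<K_0<\infty$. It does not depend on $\Sigma$.

**Theorem 5.** *For all $d\ge1$ and $t\ge0$,*
$$\max\left\{1-\frac{27(t+1)^2}d,\ \frac1{40\sqrt{t+1}}\right\}\le\Gamma(d,t)\le\frac{280\,d^{1/4}}{\sqrt{t+1}}.$$
*Thus $\Gamma(d,t)\to1$ if $(t+1)/\sqrt d\to0$, and $\Gamma(d,t)\to0$ if $t/\sqrt d\to\infty$. For fixed $d$, $\Gamma(d,t)$ is of exact order $t^{-1/2}$.*

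*Proof.* The Kullback divergence of $\mathcal N(x,(m+1)\Sigma)$ from $\mathcal N(x,m\Sigma)$ is
$$\frac d2\Big(\frac1m-\log\big(1+\tfrac1m\big)\Big)\le\frac d{4m^2}.$$
By Pinsker's inequality, (A) holds with $m=\lceil\sqrt d\rceil$. Since $m+1\le3\sqrt d$, Theorem 4 gives the upper bound. The first lower bound follows from Theorem 3(i) with $n=t+1$ and $\boldsymbol\kappa=(1,\dots,1,0)$.

For the second, take $\Sigma=I_d$. Fix $\ell>0$ and a strictly decreasing function $\chi:\mathbb R\to(0,1)$. In (4), let $\Omega$ be a large ball and $u$ uniform on a small ball, both centred at 0, and let
$$b(x)=\big(1+\delta\chi(x_1)\big)\,\mathbb I_{\{x_1<\ell\}}.$$
Suppose no proposal leaves $\Omega$. While its first coordinate is below $\ell$, the descent chain accepts exactly the proposals that increase this coordinate, up to a null event. Once the coordinate reaches $\ell$, it stays at or above $\ell$.

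Let $Z_s=\xi_1^++\dots+\xi_s^+$, with $\xi_i$ iid standard normal. Now let $\Omega$ grow, and let $\delta$ and the radius of the small ball tend to 0. Then $\mathbb E\,b(Y_s)\to\mathbb P(Z_s<\ell)$ for each $s$. By Lemma 1,
$$\Gamma(d,t)\ge\mathbb P(Z_t<\ell\le Z_{t+1})\qquad\text{for every }\ell>0. \tag{10}$$
For $\ell\le0$ the right side is zero.

Integrate (10) over $\ell\in[\mathbb EZ_t-\sqrt t,\ \mathbb EZ_t+\sqrt t+1]$, an interval of length at most $3\sqrt{t+1}$. Since $\mathrm{Var}(\xi_1^+)\le1/2$, Chebyshev's inequality shows that the integral of the right side is at least
$$\mathbb P\big(|Z_t-\mathbb EZ_t|\le\sqrt t\big)\,\mathbb P(\xi_{t+1}\ge1)\ge\tfrac12\times0.158>\tfrac3{40}.$$
This gives the second lower bound. □

For large $\ell$, the limiting curve $s\mapsto\mathbb P(Z_s<\ell)$ in this proof stays near 1 for a time of order $\ell$. It then falls to near 0 within a time of order $\sqrt\ell$. So a long plateau followed by a complete fall can occur for the random walk even in dimension 1.

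## 6 Conclusion

What stabilization of the Kullback curve means depends on the strategy. For an independence sampler the decrements never grow again, and for large $K_0$ the curve is close to a mixture of geometric sequences. Every other positive continuous proposal loses convexity on some target. The Gaussian random walk can follow any nonincreasing curve, up to a vanishing relative error, for $o(\sqrt d)$ iterations. At times $t\gg\sqrt d$, a fall by a fixed fraction of $K_0$ takes at least of order $\sqrt t/d^{1/4}$ iterations.

The targets in our examples are built for the purpose, so they show what a general-purpose diagnostic cannot exclude rather than what is typical. We have not optimized the constants, and we do not treat adaptive algorithms. For $t\gg\sqrt d$ the bounds of Theorem 5 differ by a factor of order $d^{1/4}$, and the exact dependence on $d$ in that range remains open.

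## A Appendix: Entropy at low temperature

*Proof of Lemma 1.* Let $u^t$ be the density of $Y_t^\beta$. By linearity, $p^t=(1-\beta^{-1})f+\beta^{-1}u^t$. By (3),
$$\big|K_t-\beta^{-1}\mathcal K(u^t,f)\big|\le(1+\log\beta)/\beta.$$
With $N_\beta=\int_\Omega e^{-\beta b}\in[\,|\Omega_0|,|\Omega|\,]$, we have
$$\mathcal K(u^t,f)=\int u^t\log u^t+\beta\,\mathbb E\,b(Y_t^\beta)+\log N_\beta.$$
Let $\bar q$ be the supremum of $q$ on $\Omega\times\Omega$. One MH step gives $u^{t+1}\le u^t+\bar q$ on $\Omega$. Therefore
$$-|\Omega|/e\le\int u^t\log u^t\le\log\big(\|u\|_\infty+t\bar q\big).$$
This proves the first claim.

The acceptance probabilities converge pointwise as $\beta\to\infty$. By dominated convergence and induction on $t$, the law of $Y_t^\beta$ converges in total variation to that of $Y_t$. Since $b$ is bounded, the second claim follows. □

## B Appendix: From the kernels to the decrements

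**Lemma 2.** *Let $P$ be reversible for $\pi$, and let $\eta>0$. If $\mathcal T(P^t(x,\cdot),P^{t+1}(x,\cdot))\le2\eta^2$ for $\pi$-almost every $x$, then $\Delta_t\le42\,\eta K_0$.*

*Proof.* We may assume $\eta\le1$, since $\Delta_t\le K_0$. Let $M=(P^t+P^{t+1})/2$. The measures $\pi(dx)P^t(x,dy)$ and $\pi(dx)P^{t+1}(x,dy)$ are symmetric. So there is a symmetric function $\theta$ with $|\theta|\le1$ such that, for almost every $x$,
$$P^t(x,dy)=(1+\theta(x,y))M(x,dy),\qquad P^{t+1}(x,dy)=(1-\theta(x,y))M(x,dy).$$

Fix such an $x$, and write $\langle\cdot\rangle$ for integration in $y$ against $M(x,dy)$. Then $\langle\theta\rangle=0$, and the hypothesis says that $\langle\theta^2\rangle\le\eta^2$. Put $h=h_0$ and
$$v=\langle h\rangle,\qquad g=\langle\theta h\rangle=\langle\theta(h-1)\rangle,\qquad U=\langle\theta^2\Phi(h)\rangle.$$
Thus $h_t(x)=v+g$, $h_{t+1}(x)=v-g$ and $|g|\le v$. We claim that
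$$\Phi(v+g)-\Phi(v-g)\le35\,\eta\,\langle\Phi(h)\rangle+7U/\eta. \tag{11}$$

This is trivial if $v=0$. Otherwise, since $\Phi'=\log$,
$$\Phi(v+g)-\Phi(v-g)=2g\log v+v\int_0^{g/v}\log(1-z^2)\,dz\le2|g\log v|+\frac{g^2}v. \tag{12}$$
Here we used $\big|\int_0^a\log(1-z^2)\,dz\big|=\sum_{k\ge1}|a|^{2k+1}/(k(2k+1))\le a^2$ for $|a|\le1$. Note also that $\Phi(v)\le\langle\Phi(h)\rangle$ by Jensen's inequality.

*Case $v\le1/2$.* Let $S=\langle\theta^2h\rangle$. By Cauchy-Schwarz, $g^2\le vS$. Since $\sqrt v\,|\log v|\le1$, the right side of (12) is at most $2\sqrt S+S\le\eta+2S/\eta$. The inequality $h\le\Phi(h)+2$ gives $S\le U+2\eta^2$. So (12) is at most $5\eta+2U/\eta$. As $\Phi(v)\ge\Phi(1/2)>1/7$, this proves (11).

*Case $v>1/2$.* For $z\ge0$, Young's inequality gives
$$|h-1|\,z\le\Phi(h)+e^z-1-z.$$
Take $z=|\log v|$. If $v\ge1$, then $e^z-1-z=v-1-\log v\le\Phi(v)$. If $1/2<v<1$, then $e^z-1-z=\Phi(v)/v\le2\Phi(v)$. Using $2|\theta|\le\eta+\theta^2/\eta$ and $\langle|\theta|\rangle\le\eta$, we obtain
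$$2|g\log v|\le2\big\langle|\theta|\,(\Phi(h)+2\Phi(v))\big\rangle\le5\eta\langle\Phi(h)\rangle+U/\eta.$$
Next, $(\sqrt h-1)^2\le\Phi(h)$, so Cauchy-Schwarz gives
$$g^2\le\langle\theta^2(\sqrt h-1)^2\rangle\,\langle(\sqrt h+1)^2\rangle\le2(v+1)U\le6vU.$$
Inserting both bounds in (12) proves (11).

Finally, integrate (11) against $\pi(dx)$. The left side gives $\Delta_t$, and $\int\langle\Phi(h)\rangle\,d\pi=K_0$. By the symmetry of $\theta$ and of $\pi(dx)M(x,dy)$,
$$\int U\,d\pi=\int\Phi(h(y))\int\theta(y,x)^2M(y,dx)\,\pi(dy)\le\eta^2K_0.$$
Hence $\Delta_t\le(35+7)\,\eta K_0$. □
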